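# Phase transition and component probabilities for a penalized Ising model: a short proof without contour counting

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of Waagepetersen's result that the penalized Ising model on $\mathbf Z^2$ with second order neighbours has a phase transition. It applies to every penalty $\gamma\ge0$ and every interaction $\beta>\log16$. Contours are neither traced nor counted: the Peierls sum is compared with the probabilities of disjoint events for a white noise. The same argument gives the probability of generating a prescribed component in Waagepetersen's simulation algorithm, with a correction to one exponent.

**Keywords:** boundary connectivity, Ising model, Markov connected component field, Peierls argument, phase transition.

## 1 Introduction

The penalized Ising model is a Markov connected component field (Møller & Waagepetersen, 1998) for binary images, in which each single-coloured component is charged in inverse proportion to its area. Two results on this model are derived in Waagepetersen (n.d.), referred to below as W. The first is that phase transition occurs for every positive penalty once the interaction is strong enough. It is obtained from an estimate for a single component and an appeal to the contour argument of Peierls (1936) and Griffiths (1964). The second is a formula for the proposal probabilities of a Metropolis-Hastings algorithm. It rests on four lemmas, one of which constructs a surrounding cycle with seven properties by induction and inspection of cases.

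Here both results are derived from one fact: a finite connected set with connected complement has a connected inner boundary. Results of this kind are due to Kesten (1986) and Deuschel & Pisztora (1996). The simplest earlier proof known to me is the cycle space argument of Timár (2013), which builds on Babson & Benjamini (1999). Its parity idea is kept below, but the cycle space is replaced by one telescoping sum. The sum counts crossings along a ray, as in the classical proof of the Jordan theorem for polygons.

The other ingredients also have precedents. Reversing the colours inside a boundary is Peierls' idea, and W observed that merging components can only lower the penalty. Disjoint percolation events were used to bound the number of lattice animals by Kesten (1982), and the number of minimal cutsets by Easo, Severo & Tassion (2024), who also have an edge version of Lemma 1 below.

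Phase transition is proved in section 3 for the second order model with $\gamma\ge0$ and $\beta>\log16$. The proposal probabilities are found in section 4, where an exponent printed in W is corrected. The appendix contains the two lemmas that are needed. No result from the papers above is assumed.

## 2 Definitions

Pixels $i,j\in\mathbf Z^2$ are (second order) neighbours, written $i\sim j$, if they differ by at most one in each coordinate. Connectedness always refers to $\sim$, and connected sets are nonempty. For $A\subseteq\mathbf Z^2$, let $a(A)$ be the cardinality of $A$, let $A^c=\mathbf Z^2\setminus A$, let $\partial A$ be the set of pixels in $A^c$ with a neighbour in $A$, and put $\bar A=A\cup\partial A$. A *boundary pair* of $A$ is a pair $i\sim j$ with $i\in A$ and $j\in A^c$. The number of boundary pairs is denoted $u(A)$.

The *components* of an image $x\in\{0,1\}^I$, $I\subseteq\mathbf Z^2$, are the maximal connected subsets of $I$ on which $x$ is constant. They form the set $\mathcal K(x)$. For finite $I$ the penalized Ising model has density

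$$p(x)\propto\exp\Big(-\beta\sum_{\{i,j\}\subseteq I:\ i\sim j}1(x_i\ne x_j)-\sum_{K\in\mathcal K(x)}\frac{\gamma}{a(K)}\Big).\tag{1}$$

Let $A$ be finite. Since the complement of a square is connected, $A^c$ has exactly one infinite maximal connected subset, $Ext(A)$. Put

$$S(A)=\partial Ext(A),\qquad C(A)=Ext(A)^c.\tag{2}$$

Then $S(A)\subseteq A\subseteq C(A)$, and the finite set $C(A)$ is $A$ with its holes filled in. (In W, $C(A)$ is defined as $Ext(S(A))^c$. This is the same set, because $Ext(A)$ is also a maximal connected subset of $S(A)^c$.)

A finite connected set $D$ is called *filled* if $D^c$ is connected, that is, if $D=C(D)$. In this case $S(D)$ consists of the pixels of $D$ with a neighbour outside $D$. Lemma 1 in the appendix says that $C(K)$ is filled for each finite connected $K$, and that for filled $D$ and finite $A$,

$$C(A)=D\iff S(D)\subseteq A\subseteq D.\tag{3}$$

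Lemma 2 says that $S(D)$ is connected when $D$ is filled.

## 3 Phase transition

Let $I=\mathbf Z^2$. For finite $\Lambda\subseteq\mathbf Z^2$, the local characteristics of the model are $p_\Lambda(x_\Lambda|x_{\Lambda^c})\propto\exp(-H_\Lambda(x))$, where

$$H_\Lambda(x)=\beta\sum_{\substack{\{i,j\}:\ i\sim j,\\ \{i,j\}\cap\Lambda\ne\emptyset}}1(x_i\ne x_j)+\sum_{\substack{K\in\mathcal K(x):\\ K\cap\bar\Lambda\ne\emptyset}}\frac{\gamma}{a(K)}\tag{4}$$

and $1/\infty=0$. Phase transition means that more than one distribution on $\{0,1\}^{\mathbf Z^2}$ has these conditional probabilities. (Each disagreeing pair costs $\beta$, as in equations (1), (2) and (4) of W. Equation (3) of W has $\beta/2$, and with that convention the threshold below is doubled.)

Let $P_n$ be the distribution given by (4) on the square $\Lambda_n=[-n,n]^2\cap\mathbf Z^2$, with colour 1 outside $\Lambda_n$. By compactness, $(P_n)$ has a weak limit point $P^1$. Exchanging the colours gives a limit point $P^0$ for the boundary colour 0. The following will be proved.

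*Suppose $\gamma\ge0$ and $\beta>\log16$. Then $P^0$ and $P^1$ both have the local characteristics given by (4), and for every pixel $o$,*

$$P^0(X_o=1)=P^1(X_o=0)\le8e^{-\beta}<\tfrac12.\tag{5}$$

*In particular $P^0(X_o=1)<P^1(X_o=1)$, so phase transition occurs.*

Fix $o$, and let $\mathcal D$ be the set of filled sets containing $o$.

### 3.1 Reversing the colours in a filled set

Consider images $x$ equal to 1 outside $\Lambda_n$. For these, $H_{\Lambda_n}(x)$ includes all disagreeing pairs and all finite components. Let $K(x)$ be the component containing $o$, and suppose $x_o=0$. Then $K(x)\subseteq\Lambda_n$, so $D=C(K(x))$ belongs to $\mathcal D$. Moreover $D\subseteq\Lambda_n$, since $\Lambda_n^c$ is infinite and connected. By (3), each boundary pair of $D$ is a boundary pair of $K(x)$, so its two colours disagree.

Now reverse the colour of every pixel in $D$. The $u(D)$ boundary pairs come to agree, and all other pairs agree or disagree as before. Components can therefore only merge, so the penalty does not increase and $H_{\Lambda_n}$ drops by at least $\beta u(D)$. For fixed $D$ the reversal is one-to-one, whence

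$$P_n\big(X_o=0,\ C(K(X))=D\big)\le e^{-\beta u(D)},\qquad D\in\mathcal D.\tag{6}$$

### 3.2 Comparison with a white noise

For $D\in\mathcal D$, let $L(D)$ be the set of pixels of $D$ in the row of $o$. Moving to the right from any pixel of $L(D)$, one meets $S(D)$ before leaving $L(D)$. Hence $L(D)\cup S(D)$ is connected, by Lemma 2. Each of $S(D)$ and $\partial D$ has at most $u(D)$ pixels. So has $L(D)$, because the top pixel of $D$ in each column that meets $D$ lies in $S(D)$.

Let $Z_i$, $i\in\mathbf Z^2$, be independent and uniform on $\{0,1\}$. The event

$$E_D=\{Z=1\text{ on }L(D)\cup S(D),\ Z=0\text{ on }\partial D\}$$

has probability at least $2^{-3u(D)}$. On $E_D$ the component $K(Z)$ containing $o$ satisfies $S(D)\subseteq K(Z)\subseteq D$, so $D=C(K(Z))$ by (3). The events $E_D$ are thus disjoint, and

$$\sum_{D\in\mathcal D}8^{-u(D)}\le1.\tag{7}$$

Since $u(D)\ge1$ and $8e^{-\beta}<1$, it follows from (6) and (7) that

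$$P_n(X_o=0)\le\sum_{D\in\mathcal D}(8e^{-\beta})^{u(D)}\,8^{-u(D)}\le8e^{-\beta}.$$

Passing to the limit gives (5).

### 3.3 The limiting distributions

It remains to make the routine check that the limits have the right local characteristics. Let $\Lambda\subseteq\Lambda_n$. Whether a set $K$ disjoint from $\bar\Lambda$ is a component of $x$ does not depend on $x_\Lambda$. Hence $H_{\Lambda_n}-H_\Lambda$ does not depend on $x_\Lambda$, and

$$P_n(\{X_\Lambda=y\}\cap B)=\int_Bp_\Lambda(y|x_{\Lambda^c})\,P_n(dx)\tag{8}$$

for each $y\in\{0,1\}^\Lambda$ and each event $B$ determined by finitely many pixels of $\Lambda^c$.

Two images which agree within $m$ steps of $\bar\Lambda$ have the same components of area at most $m$ meeting $\bar\Lambda$. Larger components contribute at most $\gamma a(\bar\Lambda)/m$ to (4). So $H_\Lambda$, and with it $p_\Lambda$, is continuous in the product topology, and (8) passes to the limit $P^1$. By symmetry it also holds for $P^0$. This completes the proof.

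*Remark.* Squares suffice for phase transition, but the same conclusion holds along any sequence of finite sets increasing to $\mathbf Z^2$. Let $\Lambda$ be any finite set, with colour 1 outside. Every disagreeing pair meets $\Lambda$, so every finite component meets $\bar\Lambda$. Let $D_1,\dots,D_m$ be the finite maximal connected subsets of $K(x)^c$ which meet $\Lambda^c$. They are filled, as each maximal connected subset of $K(x)^c$ is adjacent to $K(x)$. Reversing only $D\setminus\bigcup_kD_k\subseteq\Lambda$ bounds the probability of given $D,D_1,\dots,D_m$ by $e^{-\beta u(D)}\prod_ke^{-\beta u(D_k)}$. Number the sets so that $D_k$ contains the lexicographically first pixel of $D\setminus\Lambda$ not covered by $D_1,\dots,D_{k-1}$. By (7) and induction on the number of uncovered pixels, the products $\prod_ke^{-\beta u(D_k)}$ sum to at most one. Thus (6) still holds, and the rest is unchanged.

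## 4 Simulation: The probability of generating a connected component

Let $I$ be finite, $x\in\{0,1\}^I$ and $0\le r\le1$. The algorithm in W generates a component as follows.

1. Draw $i$ uniformly from $I$, and let $\tilde K$ be the component of $x$ containing $i$.
2. Form a set $U\subseteq\tilde K$ which contains $i$, and contains each other pixel of $\tilde K$ independently with probability $r$.
3. Let $K'$ be the maximal connected subset of $U$ containing $i$. Return $C(K')$ if $i\in S(C(K'))$, and $\emptyset$ otherwise.

*If $K$ is connected and $K\subseteq\tilde K\in\mathcal K(x)$, then $K$ is returned with probability*

$$Q_0(x,K)=1\big(K=C(K)\big)\,\frac{a(S(K))}{a(I)}\,r^{a(S(K))-1}(1-r)^{a(\tilde K\cap\partial K)},\tag{9}$$

*where $0^0=1$.*

A nonempty output is filled by Lemma 1, so assume that $K$ is filled. By (3), the output is $K$ exactly when $i\in S(K)$ and $S(K)\subseteq K'\subseteq K$. For $i\in S(K)$,

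$$S(K)\subseteq K'\subseteq K\iff S(K)\subseteq U\ \text{ and }\ U\cap\partial K=\emptyset.$$

Indeed, suppose the left side holds. Then $S(K)\subseteq U$, and a pixel of $U\cap\partial K$ would have a neighbour in $S(K)\subseteq K'$ and so belong to $K'\subseteq K$, which is impossible. Suppose the right side holds. Then $S(K)\subseteq K'$ because $S(K)$ is connected, and $K'\subseteq K$ because a path from $i$ cannot leave $K$ without meeting $\partial K$.

The right side prescribes $a(S(K))-1$ inclusions and $a(\tilde K\cap\partial K)$ exclusions in step 2. Summing over $i\in S(K)$ proves (9).

In equation (10) of W, the exponent of $1-r$ is printed as the number of neighbouring *pairs* in $K\times(\tilde K\setminus K)$. It should be the number of *pixels* in $\tilde K\cap\partial K$, which is also what the appendix of W leads to. For example, let $I$ be a $2\times2$ square, let $x$ be constant, and let $K$ consist of two pixels. Then $K$ is returned exactly when $U=K$. This has probability $\frac12r(1-r)^2$, although there are four pairs. The same correction is needed in the Metropolis-Hastings ratios derived from the formula.

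## 5 Discussion

Section 3 keeps Peierls' balance between energy and entropy. What is removed is the construction of polygons in the dual lattice, the identification of their interiors, their enumeration by length and position, and the summation of the resulting series. The only geometry left is in the two lemmas below, which also replace the four lemmas of W. The constant $\log16$ is not meant to be sharp, and nothing is claimed for smaller $\beta$.

It matters that the colours are reversed in $C(K)$. In W they are reversed in $K$ alone, which bounds the probability of one given component by $e^{-\beta u(K)}$. These bounds cannot be summed directly over the components containing a pixel. If a square of side $3n$ is divided into $3\times3$ blocks and arbitrary block centres are deleted, the resulting sets contribute $e^{-O(n)}(1+e^{-8\beta})^{n^2}$, which is unbounded for every fixed $\beta$. The estimate (6) covers all components with the same outer boundary at once.

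## A Appendix

**Lemma 1** *If $K$ is finite and connected, then $C(K)$ is filled. If $D$ is filled and $A$ is finite, then $C(A)=D$ if and only if $S(D)\subseteq A\subseteq D$.*

*Proof:* The set $C(K)$ is finite, contains $K$, and has the connected complement $Ext(K)$. Move to the right from any pixel of $C(K)$. The last pixel before the first visit to $Ext(K)$ lies in $S(K)\subseteq K$, so $C(K)$ is connected.

Next, $C(A)=D$ says that the infinite connected set $D^c$ is a maximal connected subset of $A^c$. This holds exactly when $D^c\subseteq A^c$ and $\partial(D^c)\subseteq A$, and $\partial(D^c)=S(D)$. $\square$

**Lemma 2** *If $D$ is filled, then $S(D)$ is connected.*

*Proof:* Let $T$ be a maximal connected subset of $S(D)$. Put $w(i,j)=1$ if one of $i,j$ is in $T$ and the other is in $D^c$, and $w(i,j)=0$ otherwise. Values of $w$ are added modulo 2. If $i,j,k$ are pairwise neighbours, not necessarily distinct, then

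$$w(i,j)+w(j,k)+w(k,i)=0.\tag{10}$$

To see this, suppose some term is nonzero, say $i\in T$ and $j\in D^c$. If $k\in D$, then $k\sim j$ gives $k\in S(D)$, and $k\sim i$ then gives $k\in T$. So $k$ lies in $T$ or in $D^c$, and exactly two terms are nonzero.

Let $e=(1,0)$ and define

$$f(i)=\sum_{t\ge0}w\big(i+te,\,i+(t+1)e\big).$$

Only finitely many terms are nonzero, since $T$ is finite. Let $i\sim j$, named so that the first coordinate of $j$ is at least that of $i$. Then $j\sim i+e$. Adding (10) for the triples $(i,j,i+e)$ and $(j,i+e,j+e)$ gives

$$w(i,j)+w(i+e,j+e)=w(i,i+e)+w(j,j+e).$$

Apply this to $i+te$ and $j+te$, and sum over $t\ge0$. The left side telescopes, leaving

$$w(i,j)=f(i)+f(j).$$

Now $w$ vanishes on pairs within $D$ and on pairs within $D^c$. Both sets are connected, so $f$ is constant on each of them. Hence $w$ takes the same value on all boundary pairs of $D$. This value is 1 because $T$ is nonempty, and therefore $T=S(D)$. $\square$

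## References

Babson, E. & Benjamini, I. (1999), 'Cut sets and normed cohomology with applications to percolation', *Proc. Amer. Math. Soc.* **127**, 589–597.

Deuschel, J.-D. & Pisztora, Á. (1996), 'Surface order large deviations for high-density percolation', *Probab. Theory Related Fields* **104**, 467–482.

Easo, P., Severo, F. & Tassion, V. (2024), 'Counting minimal cutsets and $p_c<1$', arXiv:2412.04539.

Griffiths, R. B. (1964), 'Peierls proof of spontaneous magnetization in a two-dimensional Ising ferromagnet', *Phys. Rev.* **136**, A437.

Kesten, H. (1982), *Percolation Theory for Mathematicians*, Birkhäuser, Boston.

Kesten, H. (1986), Aspects of first passage percolation, in *École d'Été de Probabilités de Saint-Flour XIV*, Lecture Notes in Math. 1180, Springer-Verlag, Berlin, 125–264.

Møller, J. & Waagepetersen, R. (1998), 'Markov connected component fields', *Adv. Appl. Prob.* **30**, 1–35.

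Peierls, R. (1936), 'On Ising's model of ferromagnetism', *Proc. Camb. Phil. Soc.* **32**, 477–481.

Timár, Á. (2013), 'Boundary-connectivity via graph theory', *Proc. Amer. Math. Soc.* **141**, 475–480. arXiv:0711.1713.

Waagepetersen, R. (n.d.), Phase transition and simulation for a penalized Ising model with applications in image analysis. Manuscript.
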